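# The complexity of global minimization for nonconvex boundary control problems of elliptic PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of computing a globally ε-optimal Neumann control on a polygon or polyhedron. The functional is a boundary integral of ℓ(x,y) + g(x,u), where neither term has to be convex. The control may be integer valued, and the boundary condition may contain a monotone nonlinearity. Let g be Lipschitz, and let ℓ and the nonlinearity have Hölder smoothness κ ∈ [1,2]. For $H^{3/2}$-regular problems in three dimensions, we give an algorithm with running time $\exp(\varepsilon^{-1/(1+\kappa)})$, up to logarithmic factors in the exponent. Under the exponential time hypothesis this is optimal, already for the Laplacian on a cube. In two dimensions with analytic coefficients, boundary concentrated finite elements give the running time $\exp(O(\log^3(1/\varepsilon)))$, and the same hypothesis excludes polynomial time.

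**Keywords:** optimal boundary control, global optimization, boundary concentrated finite element method, computational complexity

## 1 Introduction

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a polygon or polyhedron with boundary $\Gamma=\Gamma_1\cup\Gamma_2$. We ask how much work is needed to find the global infimum $J^*$ of

$$J(u)=\int_{\Gamma_2}\ell(x,y)+g(x,u)\,dS, \tag{1.1}$$

where the state $y$ is determined by

$$-\nabla\cdot(D\nabla y)+cy=0\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma_1,\qquad D\frac{\partial y}{\partial n}+b(x,y)=u\ \text{ on }\Gamma_2, \tag{1.2}$$

and the control is restricted by

$$u(x)\in U\quad\text{a.e. on }\Gamma_2. \tag{1.3}$$

No convexity of $\ell$, $g$ or $U$ is assumed. The case $U=\{0,1\}$ is included.

Finite element error estimates for local solutions of semilinear boundary control problems are due to Casas, Mateos and Tröltzsch [7]. Less is known about global solutions. Ahmad Ali, Deckelnick and Hinze [1] certify global optimality for distributed problems whose adjoint state is small enough. McCormick relaxations provide lower bounds, see Pokotylo and Manns [19]. Integrality can be recovered by rounding [17] once the relaxed problem is solved. Houska and Chachuat [11] give run-time bounds for complete search in Hilbert spaces. For finite-dimensional problems, small treewidth is known to help [6, 8]. We know of no matching upper and lower bounds for nonconvex elliptic control problems.

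Our starting point is the work of Beuchler, Pechstein and Wachsmuth [5] on the convex quadratic case in the plane. They use the boundary concentrated finite element method (BC-FEM) of Khoromskij and Melenk [16]. Its meshes have very small separators [15], which they exploit to perform a Newton step in almost linear time. We show that separators also govern the cost of global minimization.

Let $L=\log(1/\varepsilon)$, and let $\kappa\in[1,2]$ be the smoothness of $\ell$ and $b$. Under the assumptions of Section 2.1, we prove the following bounds for the logarithm of the running time.

| | Upper bound (Theorem 4.2) | Impossible under the exponential time hypothesis (Theorems 5.3, 5.4) |
|---|---|---|
| $d=3$, $H^{3/2}$-regular | $\varepsilon^{-1/(1+\kappa)}L^{C}$ | $\varepsilon^{-1/(1+\kappa)}L^{-C}$ |
| $d=2$, analytic coefficients | $CL^3$ | $o(L^2/\log L)$ |

The lower bounds hold for the Laplacian on the unit cube and the unit square, with $b=0$, $U=[-1,1]$, and $g$ convex in $u$.

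The three-dimensional result is the main one, and it needs more than nested dissection of a standard mesh. For $\kappa=2$, a uniform boundary mesh of size $h\sim\varepsilon^{1/2}$ has $\varepsilon^{-1}$ cells and separators of size $\varepsilon^{-1/2}$. The true exponent is $1/3$. We reach it by *coarsening* the mesh along the separators. A strip of cells of size $\rho$ causes an error of only $\rho^{1+\kappa}$, and about $1/\rho$ numbers describe the interaction across it. This error bound has to hold for all admissible controls at once, since a global minimizer can exploit any local weakness of the discretization.

Several ideas are borrowed. Shifted dissections come from the approximation schemes of Baker [3] and Arora [2], and trimming of a state space from Ibarra and Kim [12]. Lemma 3.4 adapts an argument of Bebendorf and Hackbusch [4]. Combining a grid of constraints with short probabilistically checkable proofs is due to Marx [18].

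Section 2 fixes the setting. Section 3 constructs the discretizations and estimates their errors. Section 4 contains the algorithm, Section 5 the lower bounds, and Section 6 some concluding remarks. We write $\|\cdot\|$ for the norm of $L_2(\Gamma_2)$ and for operator norms, and $\chi_M$ for the characteristic function of a set $M$. Throughout, $\varepsilon$ is sufficiently small.

## 2 Model Problem and Preliminaries

### 2.1 Model Problem

**Assumption 2.1.** The domain $\Omega$ is a bounded Lipschitz polygon or polyhedron. The sets $\Gamma_1,\Gamma_2$ are unions of faces of a simplicial triangulation, and the faces in $\Gamma_2$ are denoted by $F$. The coefficients $D\ge D_0>0$ and $c\ge0$ are analytic on $\bar\Omega$ if $d=2$, and Lipschitz if $d=3$. We have $\operatorname{meas}(\Gamma_1)>0$ or $c\not\equiv0$. The set $U\subset[-1,1]$ is a nonempty finite union of points and closed intervals. Finally, $s\in(\frac12,1]$ is such that the solution of (1.2) with $b=0$ satisfies
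$$\|y\|_{H^{s+1/2}(\Omega)}\le C\|u\|\qquad\text{for all }u\in L_2(\Gamma_2).$$

Some $s>\frac12$ is always available [10]. We call the problem *$H^{3/2}$-regular* if $s=1$. This holds whenever $\Gamma_1=\emptyset$, by [14], and for the problem of Section 5.

**Assumption 2.2.** The functions $\ell,b$ on $\mathbb R^d\times\mathbb R$ and $g$ on $\mathbb R^d\times[-1,1]$ have Lipschitz constant at most one, and $|\ell(x,0)|,|b|,|g|\le1$. The function $b$ is nondecreasing in $y$. If $\kappa>1$, then $\nabla\ell$ and $\nabla b$ are Hölder continuous with exponent $\kappa-1$ and constant one.

Other fixed bounds only change the constants. Since the states are uniformly bounded, smooth data that grow in $y$, such as tracking terms, are covered after a cut-off.

The objects of Assumption 2.1 and $\kappa$ are fixed and computable in polynomial time. An algorithm is a deterministic Turing machine that receives $\varepsilon$ and may request values of $\ell,g,b$ to any precision. It *solves the problem to accuracy $\varepsilon$* if it returns an admissible $u$ with $J(u)\le J^*+\varepsilon$, and a number within $\varepsilon$ of $J^*$. Our algorithms tolerate perturbations of size $\varepsilon^C$ in all computed quantities, so we do not track rounding errors.

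The *exponential time hypothesis* (ETH) is used in the following form [13]: satisfiability of 3-CNF formulas with $n$ clauses cannot be decided in time $2^{o(n)}$.

### 2.2 Stability and rounding

For measurable $0\le\beta\le1$, let $S_\beta$ map $u$ to $y|_{\Gamma_2}$ in (1.2) with $b=\beta y$, and put $S=S_0$. These operators are self-adjoint. They are uniformly bounded in $L_2$ and in $L_\infty$, by the comparison principle and Stampacchia's estimate, cf. [21]. Moreover,
$$S_\beta=S-S\beta S_\beta=S-S_\beta\beta S. \tag{2.1}$$

By monotonicity, (1.2) is uniquely solvable. If $y,y'$ belong to $u,u'$, then $y-y'=S_\beta(u-u')$, where $\beta$ is a difference quotient of $b$. Hence (2.1) gives
$$\|y-y'\|\le C\|S(u-u')\|. \tag{2.2}$$

Let $K$ run through convex sets of diameter at most $h$ and bounded overlap, each contained in one face. Then
$$\sum_K\min_{t\in\mathbb R}\|Sv-t\|_{L_2(K)}^2\le Ch^{2s}\|v\|^2. \tag{2.3}$$
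This follows from the trace theorem, the Poincaré inequality on convex sets, and interpolation between $L_2(F)$ and $H^1(F)$.

By a *partition* we mean a finite partition of $\Gamma_2$ into convex cells, each contained in one face.

**Lemma 2.3.** Let $\{\tau_j\}$ be a partition with diameters at most $\varepsilon^4$. Then there is an admissible control $u'$, constant on each $\tau_j$, with $J(u')\le J^*+C\varepsilon$.

*Proof.* We use randomized rounding, cf. [20]. Let $J(u)\le J^*+\varepsilon$. Put $u'|_{\tau_j}=u(X_j)$, with independent points $X_j$ uniformly distributed in $\tau_j$. Then $\mathbb E\int g(x,u')\le\int g(x,u)+C\varepsilon^4$.

The function $\bar u=\mathbb Eu'$ consists of the cell averages of $u$. So (2.3) and duality give $\|S(u-\bar u)\|\le C\varepsilon^2$. Traces of $H^1(\Omega)$ lie in $L_4(\Gamma)$, hence $\|S\chi_{\tau_j}\|\le C|\tau_j|^{3/4}$. By independence,
$$\mathbb E\|S(u'-\bar u)\|^2\le C\sum_j|\tau_j|^{3/2}\le C\varepsilon^2 .$$
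Now (2.2) yields $\mathbb EJ(u')\le J(u)+C\varepsilon$. □

## 3 Discretization, error estimates

### 3.1 Cell averages of the state

Let $\mathcal K$ be a partition and $\Pi$ the $L_2$-projection onto its piecewise constants. The function $\bar x=\Pi x$ assigns to each point the centroid of its cell. Define
$$E(\mathcal K)=\sup_{|v|\le1}\int_{\Gamma_2}|x-\bar x|^\kappa+|Sv-\Pi Sv|^\kappa\,dS,\qquad \tilde J(u,t)=\int_{\Gamma_2}\ell(\bar x,t)+g(x,u)\,dS .$$
Let $C_0$ bound $|Sv|$ for all $|v|\le2$.

**Theorem 3.1.** Let $u$ be admissible.

(a) There is a function $t$ with $|t|\le C_0$ and $t=\Pi S(u-b(\bar x,t))$.

(b) For every $t\in L_2(\Gamma_2)$ and $v=u-b(\bar x,t)$,
$$|J(u)-\tilde J(u,t)|\le C\big(E(\mathcal K)+\|t-\Pi Sv\|\big).$$

*Proof.* Part (a) follows from Brouwer's theorem. For (b), write $E=E(\mathcal K)$, $\tilde y=Sv$ and $\eta=\|t-\Pi\tilde y\|$. For $f\in\{\ell,b\}$ put $r_f=f(x,\tilde y)-f(\bar x,t)$. We claim that
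$$\|\Pi r_f\|_{L_1}\le C(E+\eta),\qquad\|r_f\|\le C(E^{1/2}+\eta). \tag{3.1}$$
For $\kappa>1$, the first estimate follows by expanding $f$ at $(\bar x,\Pi\tilde y)$, since the linear term has mean zero on every cell. For $\kappa=1$, Lipschitz continuity suffices. The second estimate holds because $x-\bar x$ and $\tilde y-\Pi\tilde y$ are bounded and $\kappa\le2$.

The function $\tilde y$ is the exact state for the control $u+r_b$. If $y$ is the state for $u$, then $\tilde y-y=S_\beta r_b$. Also $\ell(x,\tilde y)-\ell(x,y)=\lambda(\tilde y-y)$ with $|\lambda|\le1$. The function $p=S_\beta\lambda$ is bounded and equals $S(\lambda-\beta p)$, so $\|p-\Pi p\|^2\le CE$. Now
$$J(u)-\tilde J(u,t)=\int r_\ell-\int p\,r_b=\int\Pi r_\ell-\int(p-\Pi p)\,r_b-\int p\,\Pi r_b ,$$
and (3.1) completes the proof. □

The next definition measures how much information crosses a cut of the boundary.

**Definition 3.2.** An *$\varepsilon$-discretization of width $r$* consists of

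- a partition $\mathcal K$,
- an ordered partition $\tau_1,\dots,\tau_N$ that refines $\mathcal K$, with diameters at most $\varepsilon^4$ and $N\le C\varepsilon^{-8}$,
- a linear operator $G$ on the space $X$ of functions that are constant on each $\tau_j$.

Put $\delta=\varepsilon N^{-2}$, $P_j=\chi_{\tau_1\cup\dots\cup\tau_j}$ and $P_j^\perp=1-P_j$. We require $\|G-\Pi S\|\le\delta$ on $X$. We also require that all $P_j^\perp GP_j$ and $P_jGP_j^\perp$ lie within distance $2\delta$ of operators of rank at most $r$.

### 3.2 Boundary concentrated finite elements in two dimensions

The BC-FEM uses a shape-regular triangulation with element sizes $h_T\sim h+\operatorname{dist}(T,\Gamma)$ and degrees $p_T\sim1+\log(h_T/h)$. Its basis consists of vertex functions, edge functions and interior bubbles. Let $S_h$ be the Galerkin approximation of $S$. If the slope of the degrees is large enough, then [16, Theorem 2.13] and the interior regularity estimates of that paper give
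$$\|S-S_h\|\le Ch^{s-1/2}. \tag{3.2}$$
See also [5, Section 3.1].

**Theorem 3.3.** For $d=2$, an $\varepsilon$-discretization of width $CL^2$ with $E(\mathcal K)\le C\varepsilon$ can be computed in time $\varepsilon^{-C}$.

*Proof.* Let $\mathcal K=\{\tau_j\}$ consist of segments of length comparable to $\varepsilon^4$. Order them along the components of $\Gamma$, one component after another. Then $E(\mathcal K)\le C\varepsilon$ by (2.3). Put $G=\Pi S_h$, with $h$ a power of $\varepsilon$ so small that (3.2) gives the accuracy $\delta$.

For $0<j<N$, the first $j$ cells form $I\cap\Gamma_2$, where $I$ consists of components of $\Gamma$ and at most one arc. Put $I'=\Gamma\setminus I$ and
$$\omega(x)=\operatorname{dist}(x,I)-\operatorname{dist}(x,I').$$
An element $T$ containing a zero of $\omega$ is within $Ch_T$ of both $I$ and $I'$. Since $\Gamma$ is Lipschitz, either $h_T\ge1/C$, or $T$ is within $Ch_T$ of an end of the arc. There are $O(1)$ such elements of each dyadic size, hence $O(L)$ in total.

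Let $\mathcal N_0$ be the set of vertex and edge functions of these elements. Then $|\mathcal N_0|\le CL^2$. Let $\mathcal N_2$ contain the basis functions supported in $\{\omega>0\}$. The remaining set $\mathcal N_1$ consists of functions supported in $\{\omega<0\}$ and of bubbles on elements that meet $\{\omega=0\}$. Thus $\mathcal N_1$ vanishes on $I'$, $\mathcal N_2$ vanishes on $I$, and the stiffness matrix does not couple $\mathcal N_1$ with $\mathcal N_2$.

For a load supported in $I$, the equations of $\mathcal N_2$ read $K_{22}y_2+K_{20}y_0=0$. So the discrete solution on $I'$ is a linear function of $y_0$, and $\operatorname{rank}P_j^\perp GP_j\le|\mathcal N_0|$. Exchanging $I$ and $I'$ treats the other block. □

### 3.3 Coarsening along separators in three dimensions

Let $d=3$. We choose coordinates such that $\operatorname{diam}\Omega\le1$ and no face $F$ is parallel to a coordinate plane. For a cube $B$, the concentric cube with $a$ times its side is denoted by $aB$.

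**Lemma 3.4.** Let $B$ be a cube of side $\rho\le3$, and let $0<\eta\le1$. Then $\chi_BS(1-\chi_{2B})$ is within distance $\eta$ of an operator of rank at most $C\log^4(8/(\rho\eta))$.

*Proof.* Let $y$ solve the linear problem with Neumann datum $(1-\chi_{2B})v$. Given $t\in\mathbb N$, take cut-off functions $\zeta_1,\dots,\zeta_{t+1}$ supported in $2B$, with $|\nabla\zeta_i|\le Ct/\rho$ and $\zeta_i=1$ on $B$. We require $\zeta_{i-1}=1$ on $\operatorname{supp}\zeta_i$, where $\zeta_0=1$. Testing with $\zeta_i^2y$ gives
$$\|\nabla(\zeta_iy)\|_{L_2(\Omega)}\le C(t/\rho)\|\zeta_{i-1}y\|_{L_2(\Omega)} .$$

Take a quasi-uniform mesh of $\Omega$ whose size is a small fixed multiple of $\rho/t$. Require that $\zeta_iy$ has mean zero on every element, for $1\le i\le t$. These are at most $Ct^4$ linear conditions on $v$. Under them, the Poincaré inequality gives $\|\zeta_iy\|_{L_2(\Omega)}\le\frac12\|\zeta_{i-1}y\|_{L_2(\Omega)}$. Hence
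$$\|\chi_By\|\le C\|\zeta_{t+1}y\|_{H^1(\Omega)}\le C(t/\rho)2^{-t}\|v\|$$
on a subspace of codimension at most $Ct^4$. Choose $t\sim\log(8/(\rho\eta))$. □

We now build the partitions. Put $\gamma=\kappa s$, and let $m$ be the least integer with $2^{-\gamma m}\le\varepsilon L^{-7}$. Then $m\le CL$. For $0\le l\le m$ define
$$k(l)=\Big\lceil\frac{l+\gamma m}{1+\gamma}\Big\rceil,\qquad\text{so that }l\le k(l)\le m .$$
Fix a shift $\sigma\in2^{-m}\{0,\dots,2^m-1\}$. The planes $x_i\in\sigma+2^{-l}\mathbb Z$ are the *planes of level $l$*. They bound the *cubes of level $l$*.

Starting at level zero, we subdivide cubes recursively. A cube of level $k$ becomes a *leaf*, and is not subdivided, if it touches a plane of a level $l$ with $k(l)\le k$. The process ends at level $m$ at the latest. Let $\mathcal K_\sigma$ consist of the intersections of the leaves with the faces $F$. Thus every plane of level $l$ is lined with leaves of side at least $2^{-k(l)}$.

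**Theorem 3.5.** There is a shift $\sigma$ with $E(\mathcal K_\sigma)\le C\varepsilon$.

*Proof.* For $k\le m$, let $\mathcal B_k$ be the set of unshifted dyadic cubes of level $k$ that meet $\Gamma_2$. Then $|\mathcal B_k|\le C4^k$. For $B\in\mathcal B_k$, let $O_B$ restrict a function to $\Gamma_2\cap3B$ and subtract its mean on each $F\cap3B$. Put $o_B=\sup_{|v|\le1}\|O_BSv\|$.

*Step 1.* We show that
$$\Big(\sum_{B\in\mathcal B_k}o_B^2\Big)^{1/2}\le Cm^32^{-sk}. \tag{3.3}$$
In contrast to (2.3), the supremum is here inside the sum.

Let $P\in\mathcal B_j$, $1\le j\le k$, have the parent $P'$, and put $A_P=\Gamma_2\cap(7P'\setminus7P)$. Consider the column of operators
$$T_P=(O_BS\chi_{A_P})_{B\in\mathcal B_k,\ B\subset P}.$$
By (2.3), $\|T_P\|\le C2^{-sk}$. By Lemma 3.4 for the cube $3P$, we have $T_P=T'+T''$ with $\operatorname{rank}T'\le Cm^4$ and $\|T''\|\le C4^{-m}$. Using the Hilbert–Schmidt norm of $T'$, we obtain
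$$\sum_{B\subset P}\|O_BS\chi_{A_P}\|^2\le2\|T'\|_{HS}^2+C4^k16^{-m}\le Cm^42^{-2sk}. \tag{3.4}$$

Let $B_j$ be the ancestor of $B$ on level $j$. The sets $7B$ and $A_{B_1},\dots,A_{B_k}$ partition $\Gamma_2$, and $|A_{B_j}|\le C4^{-j}$. We use (2.3) for the part of $v$ in $7B$ and get
$$o_B\le C2^{-sk}2^{-k}+C\sum_{j=1}^k2^{-j}\|O_BS\chi_{A_{B_j}}\| .$$
Minkowski's inequality, (3.4) and $|\mathcal B_j|\le C4^j$ give (3.3).

*Step 2.* The leaves of level $k$ that meet $B\in\mathcal B_k$ lie in $3B$. By Hölder's inequality, their contribution to the integral in $E(\mathcal K_\sigma)$ is at most
$$e_B=C4^{-k}\big(2^{-k\kappa}+(2^ko_B)^\kappa\big),$$
for every $v$ and every $\sigma$. By (3.3) and Jensen's inequality, $\sum_{B\in\mathcal B_k}e_B\le Cm^62^{-\gamma k}$.

The cube $B$ can meet a leaf of level $k$ only if a plane of level $l$ passes within $2^{-k}$ of it, where $l$ is the largest level with $k(l)\le k$. Since $l\le(1+\gamma)k-\gamma m$, this happens for at most a fraction $C2^{l-k}\le C2^{-\gamma(m-k)}$ of the shifts. The mean of $E(\mathcal K_\sigma)$ over $\sigma$ is therefore at most
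$$C\sum_{k=0}^m2^{-\gamma(m-k)}m^62^{-\gamma k}\le Cm^72^{-\gamma m}\le C\varepsilon.\qquad\square$$

**Theorem 3.6.** For every $\sigma$, the partition $\mathcal K_\sigma$ can be completed in time $\varepsilon^{-C}$ to an $\varepsilon$-discretization of width at most $\varepsilon^{-1/(1+\gamma)}L^C$.

*Proof.* Let $Q$ be a cube of level $l$ that occurs in the subdivision, and put $\rho=2^{-k(l)}$. Then
$$2^{-l}/\rho\le R:=2\cdot2^{\gamma m/(1+\gamma)}\le\varepsilon^{-1/(1+\gamma)}L^C .$$
Distances are taken in the maximum norm. The faces are transversal to the coordinate planes. So the points of $\Gamma_2$ within $2t$ of $\partial Q$ can be covered by $C(1+2^{-l}/t)$ cubes of side $t/4$.

Every point at distance less than $\rho$ from $\partial Q$ lies in a leaf of side at least $\rho$. Hence at most $CR$ cells of $\mathcal K_\sigma$ contain such points. These cells contribute a rank of at most $CR$ to each of
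$$(1-\chi_Q)\Pi S\chi_Q,\qquad\chi_Q\Pi S(1-\chi_Q). \tag{3.5}$$
Taking $t=\rho,2\rho,4\rho,\dots$, we cover all other cells by $C(R+m)$ cubes $B$ of side at least $\rho/4$ with $2B\cap\partial Q=\emptyset$. Lemma 3.4 applies to each of them. So the operators (3.5) can be approximated to any fixed power of $\varepsilon$ with rank $C(R+m)L^4$.

Let the $\tau_j$ be the intersections of the faces with the shifted cubes of the first level whose diameter is at most $\varepsilon^4$. This level exceeds $m$ because $\gamma>\frac12$. Order the leaves depth first, and the $\tau_j$ within one leaf arbitrarily. An initial segment then consists of at most $Cm$ cubes $Q$ as above and a part of one leaf $Q^*$. Moreover, $\chi_{Q^*}\Pi$ has bounded rank.

Thus $P_j^\perp\Pi SP_j$ and $P_j\Pi SP_j^\perp$ are sums of $Cm$ restrictions of operators (3.5) and one operator of bounded rank. They lie within $\delta$ of operators of rank $Cm(R+m)L^4$. Finally, put $G=\Pi S_h$, using linear elements on a quasi-uniform mesh. Estimate (3.2) holds by Assumption 2.1, so $h=\varepsilon^C$ suffices. □

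## 4 Algorithmic aspects

### 4.1 Solution of the discretized problem

**Theorem 4.1.** Given an $\varepsilon$-discretization of width $r\ge1$, one can compute in time $\exp(CrL)$ an admissible $u\in X$ with
$$J(u)\le J^*+C\big(\varepsilon+E(\mathcal K)\big).$$

*Proof.* A *decision* on $\tau_j$ is a pair $(u_j,t_j)$ taken from fixed $\delta$-nets in $U$ and in $[-C_0,C_0]$. It produces the flux $v_j=(u_j-b(\bar x,t_j))\chi_{\tau_j}$. For $v=\sum_jv_j$, put
$$w_j^+=P_j^\perp GP_jv,\qquad w_j^-=P_jGP_j^\perp v .$$
Then $w_0^+=w_N^-=0$ and
$$w_j^+=P_j^\perp(w_{j-1}^++Gv_j),\qquad w_{j-1}^-=P_{j-1}(w_j^-+Gv_j). \tag{4.1}$$
On $\tau_j$ we have $Gv=w_{j-1}^++Gv_j+w_j^-$.

*Trimming.* Let $C_1=2|\Gamma_2|^{1/2}$, which bounds $\|v\|$. Put $W_0^+=\{0\}$. Apply the first recursion in (4.1) to all elements of $W_{j-1}^+$ and all decisions. Let $W_j^+$ be a maximal $5C_1\delta$-separated subset of the results, and fix a map that rounds each result to a nearest element of $W_j^+$. Construct $W_j^-$ in the same way, backwards from $W_N^-=\{0\}$.

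By induction, every element of $W_j^+$ has the form $P_j^\perp GP_jv$ with $|v|\le2$. It is therefore within $2C_1\delta$ of a ball of radius $C$ in a fixed space of dimension at most $r$. Comparing volumes gives $|W_j^+|\le(C/\delta)^r$, and likewise for $W_j^-$. Every sequence of decisions determines rounded trajectories $\hat w_j^\pm\in W_j^\pm$, and
$$\|\hat w_j^\pm-w_j^\pm\|\le5C_1N\delta .$$

*Shortest path.* Form a layered graph whose $j$-th layer is $W_j^+\times W_j^-$. A decision on $\tau_j$ defines an arc from $(\hat w_{j-1}^+,\hat w_{j-1}^-)$ to $(\hat w_j^+,\hat w_j^-)$ if both rounded recursions hold and
$$\|t_j-\hat w_{j-1}^+-Gv_j-\hat w_j^-\|_{L_2(\tau_j)}\le C_2N\delta. \tag{4.2}$$
The length of the arc is the contribution of $\tau_j$ to $\tilde J$, with $g$ evaluated at the centroid of $\tau_j$.

A path through all layers defines $(u,t)$ with $\|t-\Pi Sv\|\le CN^{3/2}\delta\le C\varepsilon$. By Theorem 3.1(b), its length differs from $J(u)$ by at most $C(\varepsilon+E(\mathcal K))$.

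Conversely, round the control of Lemma 2.3 to the net in $U$. Take the corresponding $t$ from Theorem 3.1(a) and round it as well. Then $\|t-\Pi Sv\|\le C\delta$, so (4.2) holds for all $j$ if $C_2$ is large enough. Hence there is a path whose control satisfies $J\le J^*+C\varepsilon$.

A shortest path therefore yields the desired control. The graph is acyclic, and it can be built and searched in time $(C/\delta)^{Cr}\le\exp(CrL)$. □

### 4.2 Complexity of global minimization

**Theorem 4.2.** Under Assumptions 2.1 and 2.2, problem (1.1)–(1.3) can be solved to accuracy $\varepsilon$ in time
$$\exp(CL^3)\quad\text{if }d=2,\qquad\qquad\exp\big(\varepsilon^{-1/(1+\kappa s)}L^C\big)\quad\text{if }d=3 .$$

*Proof.* For a given $u\in X$, the value $J(u)$ can be computed to accuracy $\varepsilon$ in time $\varepsilon^{-C}$. Indeed, (1.2) is strongly monotone and Lipschitz continuous. So Céa's lemma gives an algebraic finite element error, and a damped fixed point iteration solves the discrete equation.

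For $d=2$, combine Theorems 3.3 and 4.1. For $d=3$, apply Theorems 3.6 and 4.1 to all $2^m\le\varepsilon^{-C}$ shifts, evaluate $J$ for each result, and keep the best one. By Theorem 3.5, its value is at most $J^*+C\varepsilon$. In both cases, replace $\varepsilon$ by $\varepsilon/C$. □

## 5 Lower bounds

In this section we consider
$$\Omega=(0,1)^d,\quad\Gamma_2=(0,1)^{d-1}\times\{0\},\quad D=1,\quad c=0,\quad b=0,\quad U=[-1,1]. \tag{5.1}$$
In the sine basis, $S$ has the eigenvalues $\tanh(\pi|k|)/(\pi|k|)$, $k\in\mathbb N^{d-1}$. Separation of variables gives Assumption 2.1 with $s=1$. Let $\Lambda=S^{-1}$, and let
$$\Lambda_0\phi(x)=c_d\,\mathrm{p.v.}\!\int_{\mathbb R^{d-1}}\frac{\phi(x)-\phi(x')}{|x-x'|^d}\,dx'$$
be the square root of $-\Delta$ on $\mathbb R^{d-1}$.

We need two facts, both obtained by odd periodic extension. First, for $\phi\in C^2$ supported in $[\frac14,\frac34]^{d-1}$,
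$$\|\Lambda\phi-\Lambda_0\phi\|_{L_\infty(\Gamma_2)}\le C\|\phi\|_{L_1}. \tag{5.2}$$
Indeed, the contributions of the reflected copies of $\phi$ are summable, and $\coth(\pi|k|)-1$ decays exponentially. Second, for $|u|\le1$,
$$|Su(x)-Su(x')|\le C|x-x'|\log\frac4{|x-x'|}. \tag{5.3}$$
Indeed, the state is locally a single layer potential with bounded density plus a smooth function.

### 5.1 Networks of electrodes

**Definition 5.1.** A *network* of size $n\ge2$ and precision $\Theta\ge2$ consists of the following objects in $[0,n]^{d-1}$.

- *Electrodes* $\phi_e$, with $0\le\phi_e\le1$ and $\|\phi_e\|_{C^2}\le\Theta$. Their supports are disjoint and have diameter at most 2. All sets $\{\phi_e>t\}$, $t>0$, are connected. Each electrode has a nonempty set of levels $Z_e\subset\mathbb Z\cap[-\Theta,\Theta]$.
- *Probes*, which are balls $B_z$ of radius $1/\Theta$ around distinct integer points $z$, with tolerances $t_z\in[1/\Theta,\Theta]$.

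For an assignment $\xi\in\prod_eZ_e$, put $Y_\xi=\sum_e\xi_e\phi_e$. The assignment *satisfies* the probe $z$ if $|\Lambda_0Y_\xi|\le t_z$ on $B_z$. It *violates* the probe if $|\Lambda_0Y_\xi|\ge4t_z$ on $B_z$.

The electrodes and tolerances used below are computable in polynomial time.

**Lemma 5.2.** For every network there are nonnegative data $\ell,g$ satisfying Assumption 2.2, with $g$ convex in $u$, such that the following holds for (5.1).

(a) If some assignment satisfies all probes, then $J^*=0$.

(b) If every assignment violates at least $k$ probes, then $J^*\ge k\,n^{-(d-1+\kappa)}(\Theta\log n)^{-C}$.

The data can be evaluated in time polynomial in $n$, $\Theta$ and the length of the request.

*Proof.* With a small constant $c_*>0$, put
$$h=\frac{c_*}{n\Theta^2},\qquad a=\frac{c_*}{\Theta^2},\qquad\eta=\frac{c_*}{\Theta^6}.$$
We write $x=x_0+h\hat x$, where $x_0$ is the center of $\Gamma_2$.

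*The data.* The function $q(\hat x,t)=\min_\xi|t-Y_\xi(\hat x)|$ has Lipschitz constant at most $C\Theta^2$. Its value at a point involves at most one electrode. Sample $(q-\eta)_+$ on a grid whose width is a small multiple of $\eta/\Theta^2$, and round down to multiples of $\eta/2$. Let $\Psi$ be the tensor product quadratic spline with these B-spline coefficients. Then
$$\Psi\ge(q-2\eta)_+,\qquad\Psi=0\text{ where }q=0,\qquad|\nabla\Psi|+|\nabla^2\Psi|\le\Theta^C .$$
Let $\zeta_z\ge0$ be supported in $B_z$, with integral one and $\|\zeta_z\|_{C^2}\le C\Theta^4$. Define
$$\ell(x,y)=\frac{h^\kappa}{\Theta^{C_3}}\Psi\Big(\hat x,\frac y{ah}\Big),\qquad g(x,u)=\frac{h^\kappa}{\Theta^{C_3}}\sum_z\zeta_z(\hat x)\Big(\frac{|u|}a-2t_z\Big)_+^2 .$$
For large $C_3$, the first and second derivatives are bounded by small multiples of $h^{\kappa-1}$ and $h^{\kappa-2}$. This gives Assumption 2.2.

*Proof of (a).* Take $y=ahY_\xi(\hat x)$ and $u=\Lambda y$. By (5.2), $|u/a-\Lambda_0Y_\xi|\le C\Theta h\le1/\Theta$. Since $|\Lambda_0Y_\xi|\le C\Theta^2$, the control is admissible. Both integrands vanish.

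*Proof of (b).* Let $u$ be any admissible control. Put $\hat y=Su/(ah)$ and $\hat J=\Theta^{C_3}h^{-(d-1+\kappa)}J(u)$. All integrals below are taken in $\hat x$, and $H$ stands for factors of the form $(\Theta\log n)^C$.

Call a unit grid cube *bad* if $q(\hat x,\hat y(\hat x))>4\eta$ at one of its points. By (5.3), this function is Hölder continuous at distances up to one, with exponent $\frac12$ and constant $H$. So $\Psi\ge\eta$ on a set of measure $1/H$ near such a point. Hence there are at most $H\hat J$ bad cubes.

Consider an electrode whose support meets no bad cube. At each point of $\{\phi_e>8\eta\}$, the value $\hat y$ is within $4\eta$ of $\xi_e\phi_e$ for exactly one $\xi_e\in Z_e$. By continuity and connectedness, this $\xi_e$ is the same at all such points. Choose the levels not determined in this way arbitrarily.

At distance more than 2 from the bad cubes, we now have $|\hat y-Y_\xi|\le20\Theta\eta$. Everywhere we have $|\hat y-Y_\xi|\le\Psi(\hat x,\hat y)+3\Theta$. Therefore
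$$\hat y=Y_\xi+r_1+r_2,\qquad\|r_1\|_{L_\infty}\le20\Theta\eta,\qquad\|r_2\|_{L_1}\le H\hat J .$$

By self-adjointness and (5.2), $\int\zeta_zu/a=\int\hat y\,\psi_z$, where
$$\psi_z=\Lambda_0\zeta_z+O(h^d),\qquad|\psi_z(\hat x)|\le C\Theta^4(1+|\hat x-z|)^{-d}.$$
The last bound is integrable in $\hat x\in\mathbb R^{d-1}$ and summable in $z$. Consequently
$$\Big|\int\zeta_z\Big(\frac ua-\Lambda_0Y_\xi\Big)\Big|\le C\Theta h+C\Theta^5\eta+\Big|\int r_2\psi_z\Big|\le\frac{t_z}2+\Big|\int r_2\psi_z\Big|,$$
and $\sum_z|\int r_2\psi_z|\le H\hat J$.

Let $\xi$ violate the probe $z$. Then $\Lambda_0Y_\xi$ has constant sign on $B_z$. So either $|\int r_2\psi_z|\ge t_z/2$, or $|\int\zeta_zu/a|\ge3t_z$. In the second case, the probe contributes at least $t_z^2$ to $\hat J$, by Jensen's inequality. Each case occurs at most $H\hat J$ times. Thus $k\le H\hat J$, which proves (b). □

From now on we fix two $C^2$ splines with values in $[0,1]$. The bump $\varphi\not\equiv0$ is even, unimodal and supported in $[-1,1]$. The ramp $\vartheta$ is nondecreasing, vanishes on $(-\infty,0]$, and equals one on $[1,\infty)$.

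### 5.2 The three-dimensional problem

**Theorem 5.3.** Assume ETH, and let $d=3$ and $\kappa\in[1,2]$. There is a constant $C$ such that no algorithm approximates $J^*$ within $\varepsilon$ for (5.1), for all data in Assumption 2.2, in time $\exp(\varepsilon^{-1/(1+\kappa)}L^{-C})$. This remains true if $g$ is required to be convex in $u$.

*Proof.* *A system with a gap.* We use the quasi-linear PCP theorem of Dinur [9], in the following form. A formula with $n_0$ clauses can be converted in polynomial time into a graph of bounded degree with $n_0\log^{O(1)}n_0$ edges. Each edge constrains the labels of its two ends, which come from a fixed alphabet. If the formula is satisfiable, all constraints can be met. Otherwise every labeling fails on a fixed positive fraction of the edges.

Introduce a binary unknown for each vertex and label, and one for each edge and allowed pair of labels. Require that the unknowns of each vertex sum to one. For each edge, each of its ends $w$, and each label $\lambda$, require also that the following unknowns sum to one: those of $w$ with labels other than $\lambda$, and those of the edge whose pair gives $w$ the label $\lambda$. If these equations hold for an edge and its two ends, then the selected labels form an allowed pair.

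After padding with zeros, we obtain a system
$$\sum_{i=1}^na_{ij}X_i=r_j\quad(1\le j\le n),\qquad a_{ij},\,r_j,\,X_i\in\{0,1\}, \tag{5.4}$$
with $n=n_0\log^{O(1)}n_0$. Each unknown occurs in at most $C$ equations. If the formula is satisfiable, (5.4) is solvable. Otherwise every $X$ fails in at least $n/C$ equations.

*A grid.* Place probes at $(i,j)\in\{1,\dots,n\}^2$. The grid edge from $(i,j)$ to $(i,j+1)$ carries the level $(-1)^jX_{ij}$, where $0\le j\le n$. The edge from $(i,j)$ to $(i+1,j)$ carries $(-1)^i\Sigma_{ij}$, where $0\le i\le n$. Here $X_{ij},\Sigma_{ij}\in\{0,1\}$, $\Sigma_{0j}=0$ and $\Sigma_{nj}=r_j$. At $(i,j)$ consider the integer
$$M_{ij}=(-1)^i(\Sigma_{ij}-\Sigma_{i-1,j}-a_{ij}X_{ij})+3(-1)^j(X_{ij}-X_{i,j-1}).$$
It vanishes exactly when both brackets vanish. It is a linear combination of the four incident levels with weights in $\{1,2,3,4\}$.

A solution of (5.4) and its partial sums make all $M_{ij}$ vanish. Conversely, suppose that only $k$ of the $M_{ij}$ are nonzero. In all but $k$ rows, $X_{ij}$ is independent of $j$. In all but $k$ columns, $\sum_ia_{ij}X_{ij}=r_j$. So some $X$ fails in at most $Ck$ equations of (5.4). For an unsatisfiable formula this forces $k\ge n/C$.

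*The electrodes.* The function
$$\omega(t)=c_3\int_{\mathbb R^2}\varphi(x_2)\,\vartheta(x_1-t)\,|x|^{-3}dx,\qquad t\ge2,$$
is continuous and decreases to zero. Put $\omega_0=\omega(2)/4$, and choose $\theta_w\ge2$ with $\omega(\theta_w)=w\omega_0$ for $w=1,\dots,4$. Let $\rho$ be a small constant. An edge from $(0,0)$ to $(1,0)$ with weights $w,w'$ at its ends receives the electrode
$$\phi_e(x)=\varphi\Big(\frac{x_2}\rho\Big)\,\vartheta\Big(\frac{x_1}\rho-\theta_w\Big)\,\vartheta\Big(\frac{1-x_1}\rho-\theta_{w'}\Big).$$
The other edges are treated by rigid motions, with weight one at ends without a probe. The supports are disjoint. The superlevel sets are connected because $\phi_e$ is a product of unimodal functions of $x_1$ and of $x_2$.

Within distance $\rho^2$ of a probe, an incident electrode of weight $w$ satisfies $\rho\Lambda_0\phi_e=-w\omega_0+O(\rho)$, by scaling. All other electrodes together contribute $O(\rho)$ to $\Lambda_0Y_\xi$, uniformly in $n$. Hence
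$$\rho\,\Lambda_0Y_\xi=-\omega_0M_{ij}+O(\rho)\quad\text{near }(i,j).$$
Fix $\rho$ small, put $t_z=\omega_0/(5\rho)$, and take a large constant $\Theta$. Then a probe is satisfied if $M_{ij}=0$, and violated otherwise.

By Lemma 5.2, satisfiable formulas give $J^*=0$. Unsatisfiable formulas give $J^*\ge n^{-(1+\kappa)}\log^{-C'}n$. Let $\varepsilon$ be one third of this bound. Then $\varepsilon^{-1/(1+\kappa)}=n_0\log^{O(1)}n_0$. For large $C$, an algorithm as in the statement would decide satisfiability in time $2^{o(n_0)}$. □

### 5.3 The two-dimensional problem

**Theorem 5.4.** Assume ETH, and let $d=2$ and $\kappa\in[1,2]$. No algorithm approximates $J^*$ within $\varepsilon$ for (5.1), for all data in Assumption 2.2, in time $\exp(o(L^2/\log L))$. This remains true if $g$ is required to be convex in $u$.

*Proof.* Take a formula with $n$ clauses. Divide its variables into $m=O(\sqrt{n/\log n})$ blocks of $q=\lceil\sqrt{n\log n}\rceil$ bits, and read the blocks as integers $0\le\xi_j<2^q$. They will be stored in the field
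$$\Phi(x)=\sum_{j=1}^m\frac{\xi_j}{(x-j)^2}=\frac{P(x)}{Q(x)^2},\qquad Q(x)=\prod_{j=1}^m(x-j),\qquad\deg P\le2m-2 .$$

*Reading a clause.* A clause depends on three blocks, hence on a number $W=\xi_{j_1}+2^q\xi_{j_2}+2^{2q}\xi_{j_3}$. Reserve for each clause its own consecutive integers $z_1,\dots,z_{2m+1}$ in $[m+2,Cnm]$. We have $\xi_j=P(j)/Q'(j)^2$. So Lagrange interpolation expresses $W$ as a linear combination of $\Phi(z_1),\dots,\Phi(z_{2m})$, with coefficients of size at most $2^{O(q)}$. Moreover,
$$\sum_{k=1}^{2m}(-1)^k\binom{2m-1}{k-1}Q(z_k)^2\Phi(z_k)=0 .$$
Adding a large multiple of this identity, we find numbers $1\le a_k\le2^{O(q)}$, independent of $\xi$, with
$$\sum_{k=1}^{2m}(-1)^ka_k\Phi(z_k)=-20mW .$$
For integers $\sigma_1,\dots,\sigma_{2m}$ and $\sigma_0=0$, put $R_k=\sigma_{k-1}+\sigma_k+a_k\Phi(z_k)$. Then
$$\sum_{k=1}^{2m}(-1)^kR_k=\sigma_{2m}-20mW. \tag{5.5}$$

Choose $M=2^{O(q)}$ larger than $m2^q$, all $a_k$, and all values of $m+\sum_ka_k\Phi(z_k)$. We allow the levels $|\sigma_k|\le M$. The last level $\sigma_{2m}$ must in addition be within $m$ of $20mW'$, for some value $W'$ that satisfies the clause.

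If $\xi$ satisfies the clause, successive rounding gives allowed levels with all $|R_k|\le\frac12$. Conversely, if the levels are allowed and all $|R_k|<5$, then (5.5) gives $20m|W-W'|\le11m$. So $W=W'$, and $\xi$ satisfies the clause.

*The electrodes.* Put
$$\rho=M^{-3},\quad\mu=M^{-6},\quad\Theta=M^8,\quad\nu=c_2\rho\int\varphi,\quad\lambda_k=\frac{\mu a_k}{\nu}\,c_2\int_1^\infty\frac{\vartheta(t-1)}{t^2}\,dt,$$
and $\lambda_{2m+1}=\lambda_{2m}$. The level $\xi_j$ is carried by the electrode $\varphi((x-j)/\rho)$. The level $\sigma_k$ is carried by
$$\mu\,\vartheta\Big(\frac{x-z_k}{\lambda_k}-1\Big)\,\vartheta\Big(\frac{z_{k+1}-x}{\lambda_{k+1}}-1\Big).$$
Place probes at $z_1,\dots,z_{2m}$, with tolerances $\nu/a_k$.

On the probe at $z_k$, the quantity $-(a_k/\nu)\Lambda_0Y$ has three parts.

- The electrodes at $1,\dots,m$ give $a_k\Phi(z_k)+O(M^2\rho)$.
- The two adjacent ramps, continued as constants to infinity, give $\sigma_{k-1}+\sigma_k+O(M/(\lambda_k\Theta))$.
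- The remainder comes from a function of size $O(\mu M)$ at distance at least $\frac12$ from $z_k$. It gives $O(M^2\mu/\nu)$.

The sum is $R_k+O(1/M)$. For large $n$, the probe is thus satisfied if $|R_k|\le\frac12$, and violated if $|R_k|\ge5$.

By Lemma 5.2, satisfiable formulas give $J^*=0$, and unsatisfiable formulas give $J^*\ge2^{-Cq}$. With $\varepsilon=2^{-Cq}/3$ we have $L^2/\log L=O(n)$. Evaluating the data costs a factor $2^{O(q)}=2^{o(n)}$. An algorithm as in the statement would therefore contradict ETH. □

## 6 Conclusions and Generalizations

For $H^{3/2}$-regular problems in three dimensions, Theorems 4.2 and 5.3 determine the worst-case cost of global minimization under ETH. Its logarithm is $\varepsilon^{-1/(1+\kappa)}$ up to powers of $\log(1/\varepsilon)$. The exponent is $1/2$ for Lipschitz data and $1/3$ for data with Lipschitz derivatives. In two dimensions with analytic coefficients, the cost is quasi-polynomial and, under ETH, not polynomial. The algorithm serves to establish these bounds, and we do not claim that it is practical.

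The following questions are not settled here:

- the exact power of $\log(1/\varepsilon)$ for $d=2$, which our results place between 2 and 3,
- the sharpness of the exponent $1/(1+\kappa s)$ for $s<1$,
- nonlinearities or cost terms in the interior of $\Omega$.
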